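# The Price of Guessing in $b$-Matching Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

In $b$-matching anonymity, usernames are tied to keys by a perfect matching hidden in a $\delta$-regular bipartite graph. We study an adversary who tries username-key pairs adaptively and learns from failures as well as successes. Suppose that the matching is uniformly random, that $\delta\to\infty$, that the number of users is even and much larger than $\delta$, and that a fixed fraction $\alpha>0$ of them must be exposed. We show that the optimal expected number of failures per victim lies between $(1/6-o(1))\delta$ and $((2-\alpha)/4+o(1))\delta$. Symmetric graphs attain both ends, and no other distribution of the matching improves either. The cliques of $k$-anonymity give $(1/4+o(1))\delta$. We extend the lower bound to individual anonymity levels, provided they are all large and the graph admits the one-attempt guarantee $1/\delta_i$.

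## 1 Introduction

Choromanski, Jebara and Tang [1] relax $k$-anonymity [2] by replacing its cliques with a compatibility graph of prescribed degrees. Related relaxations appear in [3, 4]. The threat in [1] is an adversary who submits username-key pairs, and a *sustained* attack reveals that some edges are in the hidden matching and that others are not. The guarantees of [1] account only for the first kind of information, and they are empty once $\delta$ edges are known. In a long attack, however, nearly every answer is a failure. This article asks how much protection the relaxation gives when all answers are used.

The table gives the expected number of failures per victim, up to $o(\delta)$, for an optimal attack on $\alpha n$ of the $n$ users. Here the matching is uniform, $\alpha\in(0,1]$ is fixed, $n$ is even, $\delta\to\infty$ and $n/\delta\to\infty$.

| $\delta$-regular graph | Failures per victim | Relative to $k$-anonymity |
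|---|---|---|
| Weakest possible (built from lattices) | $\delta/6$ | $2/3$ |
| Cliques (when $\delta$ divides $n$) | $\delta/4$ | $1$ |
| Strongest possible (expanders) | $(2-\alpha)\delta/4$ | $2-\alpha$ |

The first and third rows are our main results. In this regime the relaxation loses at most a third of the resistance of $k$-anonymity. It can lose that much even on symmetric graphs, which match cliques under the criterion of [1]. It can also nearly double the resistance.

Earlier work measures a graph by the edges that lie in perfect matchings [1, 4] or by the number of perfect matchings [5]. Infeld [6] shows that cliques are optimal for the latter measure. For guessing, we find that cliques are optimal when every user must be exposed, but not for any fixed $\alpha<1$. The best earlier lower bound we know of comes from combining Massey's entropy argument [7] with the van der Waerden bound [8]. It gives $\delta/\mathrm e^2\approx0.135\,\delta$ attempts per victim for $\alpha=1$. Hidden matchings have also been studied under queries that test many pairs at once [9, 10], which is a different model. Our use of a nearly tight entropy estimate is indebted to [11, 12].

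§ 2 defines the model. § 3 gives two attacks, and § 4 gives matching guarantees and treats individual levels. § 5 discusses limitations. The proofs and a worst-case example are in the Supplement.

## 2 Sustained attacks with successes and failures

Let $G(A,B)$ be a bipartite graph on $n\ge2$ users $A=\{a_1,\dots,a_n\}$ and $n$ keys $B=\{b_1,\dots,b_n\}$. As in [1], $\mathcal G_b$ is the family of $\delta$-regular such graphs, where $\delta\ge2$. The subfamily $\mathcal G_s$ consists of the *symmetric* graphs, in which $(a_j,b_i)$ is an edge whenever $(a_i,b_j)$ is. The family $\mathcal G_k$ consists of disjoint unions of copies of $K_{\delta,\delta}$.

The publisher chooses a perfect matching $M$ of $G$. The adversary knows $G$ and the distribution of $M$, and has unlimited computing power.

**Definition 2.1** *An* attempt *names an edge $e$ and reveals whether $e\in M$. If so, it* succeeds *and both endpoints become* exposed. *Otherwise it* fails. *An* attack *is an adaptive, possibly randomized rule for making attempts and stopping.*

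**Definition 2.2** *Consider attacks that stop upon exposing $m$ users, where $1\le m\le n$. Let $F_G(m)$ be their least expected number of failures when $M$ is uniform among the perfect matchings of $G$. Let $F^*_G(m)$ be the least bound on the expected number of failures that one such attack achieves for every fixed $M$.*

Clearly $F_G\le F_G^*$. We prove lower bounds on $F_G$ and upper bounds on $F_G^*$, so the attacks work however the publisher chooses $M$.

Randomizing $M$, an idea used in [3], costs no utility. Each released record simply carries the key of the compatible user matched to it. A nearly uniform $M$ can be sampled in polynomial time [13].

The graphs we compare also arise at equal utility. Let the data-set be the $n\times n$ identity matrix. Given $G\in\mathcal G_b$ containing all edges $(a_i,b_i)$, suppress in record $j$ the coordinates indexed by the neighbors of $b_j$. The compatibility graph is then exactly $G$. This uses $n\delta$ stars, which is optimal because a record compatible with $\delta$ distinct unit vectors needs $\delta$ stars.

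## 3 Attack algorithms

The first attack ignores the structure of the graph.

> **Algorithm 1** (random order)
>
> 1. Order the users uniformly at random.
> 2. For each of the first $m$ users, try the adjacent unexposed keys in uniformly random order until one succeeds.

**Theorem 3.1** *Every $G\in\mathcal G_b$ satisfies*
$$F_G^*(m)\le \frac{(\delta-1)\,m\,(2n-m-1)}{4(n-1)}.$$

The second attack arranges that each user first tries the keys with the fewest remaining claimants. This requires a graph that can be swept in many directions.

Fix $2\le s\le\delta-1$ and write $\delta-1=s\ell+r$ with $0\le r<s$. Let $u_1,\dots,u_s$ be the unit vectors of $\mathbb Z_s^s$. Define a bipartite graph $H$ on two copies of $\mathbb Z_s^s\times\{1,\dots,\ell\}$ by joining $(z,i)$ on the left to $(z+u_k,j)$ on the right, for all $z,i,j,k$. We call $z$ the *position* of $(z,i)$ and $k$ the *direction* of the edge. The bipartite complement of $H$ is regular of degree $(s^s-s)\ell>r$. We may therefore add $r$ disjoint perfect matchings to obtain a simple $(\delta-1)$-regular graph $H'$ on $n_0=2s^s\ell$ vertices.

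**Definition 3.1** *The* lattice block *has a user $a_v$ and a key $b_v$ for each vertex $v$ of $H'$. It has an edge $(a_v,b_{v'})$ when $v=v'$ or $vv'\in H'$. The edges arising from $H$ are* lattice edges.

The block is symmetric and $\delta$-regular. Its lattice edges form two vertex-disjoint copies of $H$. After negating positions in one copy, a user at $z$ is joined to the keys at $z+u_k$ in both.

> **Algorithm 2** (random sweep of a lattice block)
>
> 1. Try every non-lattice edge.
> 2. Translate all positions by one uniformly random element of $\mathbb Z_s^s$, and represent them in $\{0,\dots,s-1\}^s$.
> 3. Draw $\theta_1,\dots,\theta_s$ independently and uniformly from $[0,1]$.
> 4. Visit the unexposed users in increasing order of $\sum_k\theta_kz_k$. At each, try the lattice edges to unexposed keys until one succeeds, taking directions $k$ in increasing order of $\theta_k$. Break ties arbitrarily.

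**Theorem 3.2** *For every perfect matching of the lattice block, Algorithm 2 exposes all users with at most $n_0(\delta/6+4\delta/s+s)$ expected failures. Consequently, if $\delta\to\infty$, $n/\delta\to\infty$ and $n$ is even, there are graphs $G\in\mathcal G_s$ containing all edges $(a_i,b_i)$ such that, uniformly in $m$,*
$$F_G^*(m)\le \delta m/6+o(n\delta).$$

## 4 Privacy guarantees

### 4.1 Sustained attack on cliques

A single clique is the familiar puzzle of matching keys to locks, and we claim no novelty for this baseline.

**Lemma 4.1** *If $G\in\mathcal G_k$, then $F_G(m)\ge m(\delta-1)/4$. If $\delta$ divides $m$, then $F_G(m)=F^*_G(m)=m(\delta-1)/4$.*

At $m=n$ this equals the bound of Theorem 3.1. Thus no regular graph resists complete recovery better than cliques do.

### 4.2 Sustained attack on arbitrary $b$-matchings

Our main guarantee needs only that $M$ have enough entropy. Write $\mathrm{Ent}(M)$ for its Shannon entropy. All logarithms are natural.

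**Theorem 4.1** *Let $P$ be a doubly stochastic matrix indexed by $A\times B$ with entries at most $1/\delta$. Let $M$ be a random perfect matching with*
$$\mathrm{Ent}(M)+\mathbb E\sum_{e\in M}\log P_e\ \ge\ -n. \tag{1}$$
*If an attack tries $e_1,\dots,e_\tau$ and exposes $N$ users, then*
$$\mathbb E\sum_{t\le\tau}P_{e_t}\ \ge\ \frac{\mathbb EN}{6}-9n\delta^{-1/4}.$$

The van der Waerden bound [8] states that every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n\ge\exp(-n)$. Hence (1) holds when $M$ is uniform on $G\in\mathcal G_b$ and $P$ is the biadjacency matrix divided by $\delta$. Subtracting the $m\le n$ successes from the number of attempts gives the following.

**Corollary 4.1** *Every $G\in\mathcal G_b$ satisfies $F_G(m)\ge\delta m/6-10n\delta^{3/4}$.*

### 4.3 Sustained attack on expanders

On cliques, the adversary gains by finishing one group before starting another. On an expander, no strategy is substantially better than Algorithm 1.

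**Theorem 4.2** *Suppose that the biadjacency matrix of $G\in\mathcal G_b$ has second singular value at most $\lambda\delta$, where $0<\lambda\le1$. Then, for an absolute constant $C$,*
$$F_G(m)\ \ge\ \frac{\delta m(2n-m)}{4n}-Cn\delta\left(\lambda^{1/3}+\delta^{-1/8}\right).$$

For $3\le d\le n/2$, the nontrivial eigenvalues of a uniformly random $d$-regular graph are $O(\sqrt d)$ in absolute value with high probability [14, 15]. Taking $d=\delta-1$ and adding the identity to the adjacency matrix gives a member of $\mathcal G_s$ with $\lambda=O(\delta^{-1/2})$. Together with the preceding results, this determines both extremes.

**Corollary 4.2** *Fix $\alpha\in(0,1]$. Let $\delta\to\infty$ and $n/\delta\to\infty$ with $n$ even, and put $m=\lceil\alpha n\rceil$. For both $\mathcal G=\mathcal G_b$ and $\mathcal G=\mathcal G_s$,*
$$\min_{G\in\mathcal G}\frac{F_G(m)}{\delta m}\to\frac16,\qquad \max_{G\in\mathcal G}\frac{F_G(m)}{\delta m}\to\frac{2-\alpha}{4}.$$
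*For $G\in\mathcal G_k$ the ratio tends to $1/4$. All three limits also hold for $F_G^*$.*

### 4.4 Sustained attack with adaptive anonymity

Now let user $a_i$ request a level $\delta_i$, and let $G$ be arbitrary. The stated aim of [1] is that one attempt on this user succeed with probability at most $1/\delta_i$.

**Definition 4.1** *The graph $G$* supports *the levels $\delta_1,\dots,\delta_n$ if some doubly stochastic $P$ vanishes off the edges of $G$ and has $P_{ij}\le1/\delta_i$ for all $i,j$.*

This can be tested by a maximum flow computation. It is necessary for the one-attempt guarantee, since the edge probabilities of a random perfect matching form a doubly stochastic matrix. It is also sufficient for a sustained guarantee.

**Theorem 4.3** *Suppose that $G$ supports $\delta_1,\dots,\delta_n$, and let $\delta=\min_i\delta_i$. There is a distribution of $M$ with both of the following properties.*

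1. *A first attempt on $a_i$ succeeds with probability at most $1/\delta_i$.*
2. *Every attack that makes $T_i$ attempts on $a_i$ and exposes $N$ users satisfies*
$$\mathbb EN\le6\sum_i\frac{\mathbb ET_i}{\delta_i}+54n\delta^{-1/4}.$$

By Theorem 3.2, the constant $6$ cannot be lowered, even if the last term is replaced by any $o(n)$ term as $\delta\to\infty$. § 12 shows that symmetry and degrees $\delta_i$ cannot replace the hypothesis.

## 5 Discussion

Against large guessing attacks on a uniformly hidden matching, regular $b$-matchings have asymptotically between $2/3$ and $2-\alpha$ times the resistance of $k$-anonymity. Symmetry changes neither end of this range, while spectral expansion guarantees the upper end.

The error terms in Theorems 4.1–4.3 are proportional to $n$ and decay slowly with $\delta$. These theorems therefore give no useful numerical bound at small $\delta$, and their sustained guarantees do not protect a particular targeted user. We have not determined the best error terms.

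# Supplementary Material

## 6 Proof of Theorem 3.1

Fix $M$ and an edge $(a,b)\notin M$, and let $a'$ be the user matched to $b$. Algorithm 1 tries $(a,b)$ exactly when $a$ is among the first $m$ users, $a$ precedes $a'$, and $b$ precedes the true key in the list of $a$. This has probability
$$\frac12\sum_{j=1}^m\frac{n-j}{n(n-1)}=\frac{m(2n-m-1)}{4n(n-1)}.$$
There are $n(\delta-1)$ such edges. ∎

## 7 Proof of Theorem 3.2

Fix $M$. Step 1 costs at most $r+1\le s$ failures per user. Afterwards, the unexposed vertices are exactly those that $M$ matches along lattice edges.

Consider a lattice edge $(a,b)$ of direction $k$ between two such vertices. Let $k_1$ and $k_2$ be the directions of the edges of $M$ at $a$ and at $b$. At most $\ell$ edges at each user have $k=k_1$, and at most $\ell$ edges at each key have $k=k_2$. These cause at most $2\ell n_0$ failures.

Suppose that $k\notin\{k_1,k_2\}$. The edge is tried only if $\theta_k<\theta_{k_1}$ and $a$ is visited before the user $a'$ matched to $b$. Let $z$ be the translated position of $b$. Then $a$ is at $z-u_k$ and $a'$ is at $z-u_{k_2}$. With probability at least $1-2/s$, both $z_k$ and $z_{k_2}$ are nonzero, so neither subtraction wraps around. In that case $a$ precedes $a'$ exactly when $\theta_k>\theta_{k_2}$, ties having probability zero.

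The event $\theta_{k_2}<\theta_k<\theta_{k_1}$ has probability $1/6$ if $k_1\ne k_2$, and probability $0$ otherwise. So the expected number of failures per user is at most
$$s+2\ell+s\ell\left(\frac16+\frac2s\right)\le\frac\delta6+\frac{4\delta}s+s.$$

For the second claim, let $s\to\infty$ so slowly that $s=o(\delta)$ and $s^s\delta=o(n)$. Then $n_0=o(n)$. Take $\lfloor n/n_0\rfloor-1$ disjoint lattice blocks. The number of remaining users is even and lies in $[n_0,2n_0)$, and $n_0\ge\delta$. Hence there is a simple $(\delta-1)$-regular graph on these users. Adding the identity to its adjacency matrix completes $G$.

Attack the blocks one after another, and if necessary try all edges of the remainder. The expected cost of exposing $m$ users is at most
$$(m+n_0)\left(\frac\delta6+\frac{4\delta}s+s\right)+2n_0\delta=\frac{\delta m}6+o(n\delta).\qquad∎$$

## 8 Proof of Lemma 4.1

By conditioning on its random choices, assume that the attack is deterministic. A *rectangle* consists of two users and two keys in one clique. It is *active* if $M$ matches these users to these keys, and *touched* if one of its four edges is tried.

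Fix a rectangle. Exchanging its two keys pairs up the matchings for which it is active. On two paired matchings the attack runs identically until it first touches the rectangle, and that attempt fails for exactly one of them. So, in expectation, half of the touched active rectangles are first touched by a failure.

Each exposed user lies in $\delta-1$ active rectangles, all touched. Hence at least $m(\delta-1)/2$ active rectangles are touched. An edge outside $M$ lies in exactly one active rectangle, and the lower bound follows.

For the upper bound, apply Theorem 3.1 to each of $m/\delta$ cliques, exposing all of its users. ∎

## 9 Proof of Theorem 4.1

We attach to each vertex a weight that records the failures it has survived. We then show that $P_e$, divided by the weights of the endpoints of $e$, nearly equals the true chance that an attempt on $e$ succeeds.

### 9.1 Notation

By conditioning on its random choices, assume that the attack is deterministic. Delete repeated attempts and attempts with conditional success probability zero. This loses no information and does not increase the cost. Continue the attack past its stopping time $\tau$, under the same restrictions, until all users are exposed at a time $T\le n^2$. All processes below are constant after $T$.

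An edge is *live* if it has not been tried and both of its endpoints are unexposed. Every attempt is now on a live edge. Let $h_t>0$ be the probability that $e_t\in M$ given the first $t-1$ answers. Let $\mathcal S$ be the set of the $n$ successful times. For a vertex $v$ put
$$S_v(t)=\prod_{j\le t,\ j\notin\mathcal S,\ v\in e_j}(1-h_j)\in(0,1].$$
For $e_t=(a,b)$ put
$$U_t=S_a(t-1),\qquad V_t=S_b(t-1),\qquad w_t=\frac{P_{e_t}}{h_tU_tV_t}.$$
By (1), $P$ is positive on every edge that can belong to $M$, so $w_t>0$.

Write $\langle f\rangle=\frac1n\mathbb E\sum_{t\in\mathcal S}f_t$. This is an average with respect to a probability measure. If $f_t$ is determined by the first $t-1$ answers, then
$$\mathbb E\sum_{t\in\mathcal S}f_t=\mathbb E\sum_{t\le T}h_tf_t. \tag{2}$$

### 9.2 Vertex weights

**Lemma 9.1** *(a) Let $\psi:[0,1]\to\mathbb R$ be nondecreasing with integral zero, and let $\rho$ be a stopping time. Then $\mathbb E\sum_{t\in\mathcal S,\,t\le\rho}\psi(U_t)\ge0$, and likewise for $V_t$.*

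*(b) $\langle\log(1/V)\rangle\ge1-\langle h\rangle$.*

**Proof.** Fix a vertex $v$ and any integrable $\psi$. While $v$ is unexposed, let $Z_v(t)$ be the mean of $\psi$ on $[0,S_v(t)]$. Once $v$ has been exposed, at time $j$ say, let $Z_v(t)$ be the mean of $\psi$ on
$$[(1-h_j)S_v(j-1),\ S_v(j-1)].$$
An attempt at $v$ splits the current interval in two and selects each part with probability proportional to its length. Thus $Z_v$ is a martingale starting at $\int_0^1\psi$.

In case (a), $Z_v(\rho)\le0$ if $v$ is unexposed at time $\rho$. If $v$ was exposed at time $j\le\rho$, then $Z_v(\rho)\le\psi(S_v(j-1))$. Sum the identity $\mathbb EZ_v(\rho)=0$ over users, or over keys.

For (b), take $\psi(x)=\log(1/x)$ and average over keys at time $T$. This gives
$$1=\langle\log(1/V)\rangle+\left\langle\int_0^1\log\frac1{1-hx}\,dx\right\rangle.$$
The integral equals $\sum_{k\ge1}h^k/(k(k+1))$, which is at most $h$. ∎

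### 9.3 Edge probabilities

For an edge $e=(a,b)$, let $\kappa_e=t-1$ if $e=e_t$, and let $\kappa_e=T$ if $e$ is never tried. This is a stopping time because the attack is deterministic. For $t\le\kappa_e$ define
$$p_t(e)=\Pr(e\in M\mid\text{first }t\text{ answers}),\qquad q_t(e)=\frac{P_e\,\mathbf 1[a,b\text{ unexposed at time }t]}{S_a(t)S_b(t)}.$$
Keep both constant after $\kappa_e$.

The process $p(e)$ is a martingale, and $q(e)$ is a supermartingale. Indeed, $q(e)$ changes only when another edge at $a$ or $b$ is tried. If that attempt has success probability $h$, then $q(e)$ drops to zero with probability $h$ and is otherwise divided by $1-h$. Its conditional mean is preserved unless $h=1$, when it can only fall.

The final values are
$$(p_T(e),q_T(e))=\begin{cases}(h_t,\ h_tw_t)&\text{if }e=e_t,\\(0,0)&\text{if }e\text{ is never tried.}\end{cases} \tag{3}$$

**Lemma 9.2** *With $\varepsilon=9\delta^{-1/4}$, we have $\langle(1-w)_+\rangle\le\varepsilon$.*

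**Proof.** By (2) and (3),
$$n\langle w\rangle=\sum_e\mathbb Eq_T(e)\le\sum_eP_e\le n.$$

Let $\mu$ be the law of $M$. The matching and the complete list of answers determine each other, so
$$\mu(M)=\prod_{t\in\mathcal S}h_t\prod_{t\notin\mathcal S}(1-h_t).$$
Every failure occurs at exactly one user, who is exposed later. The second product therefore equals $\prod_{t\in\mathcal S}U_t$, and
$$\prod_{t\in\mathcal S}w_t=\frac{\prod_{e\in M}P_e}{\mu(M)}\prod_{t\in\mathcal S}\frac1{V_t}.$$
Take logarithms and expectations. By (1) and Lemma 9.1(b), $\langle\log w\rangle\ge-\langle h\rangle$. Hence the nonnegative quantity $D=w-1-\log w$ satisfies
$$\langle D\rangle\le\langle h\rangle. \tag{4}$$

We next bound $h$ in terms of $D$. If $w\le1/21$, then $D>2$, so $h\le D/2$. Otherwise $h\le21/(\delta UV)$. With $\chi(x)=\min\{1,21/(\delta x^2)\}$ and $\chi(0)=1$, both cases give
$$h\le D/2+\chi(U)+\chi(V).$$
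Apply Lemma 9.1(a) to $\psi=\int_0^1\chi-\chi$ with $\rho=T$. It shows that $\langle\chi(U)\rangle$ and $\langle\chi(V)\rangle$ are at most $\int_0^1\chi\le2\sqrt{21/\delta}$. With (4), this yields $\langle D\rangle\le8\sqrt{21/\delta}$.

Finally, $(1-w)_+^2\le2D$. By Cauchy–Schwarz,
$$\langle(1-w)_+\rangle\le4(21/\delta)^{1/4}\le\varepsilon.\qquad∎$$

### 9.4 Completing the proof

The event $t\le\tau$ is determined by the first $t-1$ answers. Since $P_{e_t}=h_tw_tU_tV_t$ and $U_tV_t\le1$, equation (2) and Lemma 9.2 give
$$\mathbb E\sum_{t\le\tau}P_{e_t}=\mathbb E\sum_{t\in\mathcal S,\,t\le\tau}w_tU_tV_t\ \ge\ \mathbb E\sum_{t\in\mathcal S,\,t\le\tau}U_tV_t-\varepsilon n. \tag{5}$$
The function $\psi(x)=x-x^2/2-1/3$ is increasing on $[0,1]$ and has integral zero. It satisfies
$$uv=\frac16+\psi(u)+\psi(v)+\frac{(u+v-1)^2}{2}.$$
By Lemma 9.1(a) with $\rho=\tau$, the last expectation in (5) is at least $\mathbb EN/6$. ∎

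## 10 Proof of Theorem 4.2

Keep the notation of § 9. Now $M$ is uniform, $P$ is the biadjacency matrix divided by $\delta$, and $\tau$ is the time of the $m$th success. With $J$ the all-ones matrix, the hypothesis says that $\|P-J/n\|\le\lambda$. Let $\Gamma(v)$ be the neighborhood of $v$. Put $\gamma=\sqrt\varepsilon$ and $\Lambda=\lambda^{-1/3}$.

We will show that $U_tV_t$ can typically be small only if failures have already been spent at the endpoints of $e_t$. The precise statement is (7) below.

**Lemma 10.1** *Let $\mathcal C$ be a chain of subsets of $B$, and put*
$$d_a=\max_{W\in\mathcal C}\left|\frac{|\Gamma(a)\cap W|}\delta-\frac{|W|}n\right|.$$
*Then $\frac1n\sum_{a\in A}d_a\le3\lambda^{2/3}$. The same holds with $A$ and $B$ exchanged.*

**Proof.** Order $B$ so that the members of $\mathcal C$ are initial segments. Put $L=\lceil\lambda^{-2/3}\rceil$. For $0\le j\le L$, let $f_j:B\to[0,1]$ be the fractional indicator of the initial segment of mass $jn/L$. Each $\mathbf 1_W$ lies between two consecutive $f_j$, so
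$$d_a\le\frac1L+\max_{1\le j\le L}\left|(Pf_j)(a)-\frac jL\right|.$$
Each term in the maximum has mean square at most $\lambda^2$ over $a$. Hence the mean of $d_a$ is at most $1/L+\lambda\sqrt L\le3\lambda^{2/3}$. ∎

### 10.1 Four error estimates

**(i)** Each $(p_t(e)-q_t(e))_+$ is a submartingale. By (2), (3) and Lemma 9.2, their sum has final expectation at most $\varepsilon n$. Call the run *good* if
$$\sum_e(p_t(e)-q_t(e))_+\le\gamma n\quad\text{for all }t.$$
By Doob's maximal inequality, the run is good with probability at least $1-\gamma$.

**(ii)** Call $v$ *heavy* if, at some time, the sum of $q_t(e)$ over the live edges at $v$ exceeds $1+\gamma$. Let $\rho_v$ be the first such time, or $T$ if there is none. The corresponding sum of $p_t(e)$ is at most $1$. Using $x_+=x+(-x)_+$ and optional stopping,
$$\gamma\,\mathbb E\#\{\text{heavy users}\}\le\sum_{a\in A}\sum_{e\ni a}\mathbb E\big(q_{\rho_a}(e)-p_{\rho_a}(e)\big)_+\le\sum_e\big(q_0(e)-p_0(e)\big)+\varepsilon n.$$
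The last sum is $n-n=0$. The same argument applies to keys, so the expected number of heavy vertices is at most $2\gamma n$.

**(iii)** Put $x_v(t)=1/S_v(t)$ while $v$ is unexposed, and $x_v(t)=0$ afterwards. As in § 9.3, this is a nonnegative supermartingale, and it starts at $1$. Let $\beta n$ be the number of vertices for which it ever exceeds $\Lambda$. The maximal inequality gives $\mathbb E\beta\le2/\Lambda=2\lambda^{1/3}$.

**(iv)** For $\theta\in[0,\infty]$, let $W_t(\theta)$ be the set of keys $b$ that are unexposed at time $t$ and have $x_b(t)\le\theta$. In every run and for each $\theta$, these sets decrease with $t$. Let $d_a(\theta)$ be the quantity of Lemma 10.1 for this chain, and put
$$\Delta_a=d_a(\infty)+\int_0^\Lambda d_a(\theta)\,d\theta.$$
Define $\Delta_b$ for keys symmetrically. In every run,
$$\sum_{v\in A\cup B}\Delta_v\le6n(1+\Lambda)\lambda^{2/3}\le12n\lambda^{1/3}.$$

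### 10.2 One success

Consider a good run at a time $t$ just before a success on $(a,b)$, where neither $a$ nor $b$ is heavy. We omit $t$ from the notation and write $U=S_a(t)$ and $V=S_b(t)$.

Let $\nu n$ be the number of unexposed users. Let $K_a$ be the number of past failures joining $a$ to keys that are still unexposed, and define $K_b$ symmetrically. Let $R$ be the set of keys joined to $a$ by live edges. Put
$$r_a=(\nu-K_a/\delta-\Delta_a-\beta)_+.$$
Since $|R|=|\Gamma(a)\cap W(\infty)|-K_a$, we have $r_a\le|R|/\delta$. By the definition of $\beta$, we also have $r_an\le|W(\Lambda)|$.

Let $g:B\to[0,1]$ be the fractional indicator of the $r_an$ unexposed keys $j$ with the smallest $x_j$. It is supported on $W(\Lambda)$. Integrating over level sets,
$$\begin{aligned}
\frac1n\sum_{j\in B}g_jx_j&=\int_0^\Lambda\left(r_a-\frac{|W(\theta)|}n\right)_+d\theta\\
&\le\int_0^\Lambda\frac{|R\setminus W(\theta)|}\delta\,d\theta+\Delta_a\\
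&\le\frac1\delta\sum_{j\in R}x_j+\Delta_a\ \le\ U+\gamma+\Delta_a.
\end{aligned}$$
The last step holds because $\frac1\delta\sum_{j\in R}x_j=U\sum_{j\in R}q(a,j)$ and $a$ is not heavy.

Symmetrically, define $r_b$ and a function $f:A\to[0,1]$ of mass $r_bn$ with $\frac1n\sum_{i\in A}f_ix_i\le V+\gamma+\Delta_b$.

The vectors $(f_ix_i)$ and $(g_jx_j)$ have entries in $[0,\Lambda]$. The spectral bound therefore gives the first line of
$$\begin{aligned}
(U+\gamma+\Delta_a)(V+\gamma+\Delta_b)+\lambda\Lambda^2&\ge\frac1n\sum_{i,j}P_{ij}f_ix_ig_jx_j\\
&\ge\frac1n\sum_{(i,j)\text{ live}}q(i,j)f_ig_j\\
&\ge\frac1n\sum_{(i,j)\text{ live}}p(i,j)(f_i+g_j-1)-\gamma\\
&=r_a+r_b-\nu-\gamma.
\end{aligned}\tag{6}$$
The third line uses goodness and $f_ig_j\ge f_i+g_j-1$. The fourth holds because $p$, restricted to live edges, is doubly stochastic on the unexposed vertices.

Put $\eta=\gamma+\lambda^{1/3}+\beta+\Delta_a+\Delta_b$. We claim that
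$$UV+\frac{K_a+K_b}\delta\ \ge\ \nu-5\eta. \tag{7}$$
This is trivial if $\eta\ge1$. Otherwise the product on the left of (6) is at most $UV+3\eta$. Moreover,
$$r_a+r_b-\nu-\gamma-\lambda\Lambda^2\ge\nu-\frac{K_a+K_b}\delta-2\eta,$$
so (7) follows from (6).

### 10.3 Summation

Let $F=\mathbb E\tau-m$ be the expected number of failures of the attack. Sum (7) over the first $m$ successes and take expectations.

- By (5), the terms $UV$ contribute at most $(F+m)/\delta+\varepsilon n$.
- A failure is counted in some $K_v$ only when the first of its endpoints is exposed. Its endpoints are exposed at different times, so the terms $(K_a+K_b)/\delta$ contribute at most $F/\delta$.
- The terms $\nu$ sum to $\sum_{j=0}^{m-1}(1-j/n)\ge m(2n-m)/(2n)$.
- By (iii) and (iv), the terms $\eta$ contribute $O(n(\gamma+\lambda^{1/3}))$.
- If the run is not good or an endpoint is heavy, (7) is violated by at most $1$. By (i) and (ii), this costs at most $3\gamma n$ in expectation.

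Altogether,
$$\frac{2F}\delta\ge\frac{m(2n-m)}{2n}-O\!\left(n(\lambda^{1/3}+\delta^{-1/8})\right).\qquad∎$$

## 11 Proof of Theorem 4.3

Take $P$ from Definition 4.1. By Birkhoff's theorem, some random permutation has edge probabilities $P$. Let $M$ be one with maximum entropy. It is a perfect matching of $G$ and has property 1.

We verify (1) by a standard scaling argument (compare [17]). Introduce a multiplier $\log W_e$ for each constraint $\Pr(e\in M)=P_e$. The minimax theorem, applied over the compact simplex of distributions on permutations, gives
$$\mathrm{Ent}(M)=\inf_{W>0}\left(\log\operatorname{per}W-\sum_eP_e\log W_e\right).$$
Since $P$ is doubly stochastic, scaling a row or column of $W$ leaves this expression unchanged. Every positive matrix can be made doubly stochastic by such scalings [16], so we may assume that $W$ is doubly stochastic.

Then $\log\operatorname{per}W\ge-n$ by [8]. Nonnegativity of relative entropy in each row gives $-\sum_eP_e\log W_e\ge-\sum_eP_e\log P_e$. Hence
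$$\mathrm{Ent}(M)+\sum_eP_e\log P_e\ge-n,$$
which is (1). Property 2 now follows from Theorem 4.1, because $\sum_{t\le\tau}P_{e_t}\le\sum_iT_i/\delta_i$. ∎

## 12 Appendix: a worst-case example with unequal levels

Let $n\ge2\delta$. Suppose that $\delta-1$ *cautious* users request level $n$ and that the remaining *ordinary* users request level $\delta$. Join $a_i$ to $b_j$ when $i=j$ or when either index is cautious. This graph is symmetric and has exactly the requested degrees. Every edge lies in a perfect matching, given by the identity or a transposition. So each user is $\delta_i$-anonymous in the counting sense of [1].

An ordinary user $a_i$ can be matched only to $b_i$ or to one of the $\delta-1$ keys with a cautious index. Hence *every* perfect matching contains $(a_i,b_i)$ for all but at most $\delta-1$ ordinary users. Shuffling the release does not hide $b_i$, since it is the only neighbor of $a_i$ with degree $\delta$.

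Whatever the distribution of $M$, one attempt on a random ordinary user therefore succeeds with probability at least
$$1-\frac{\delta-1}{n-\delta+1}.$$
Read as a bound of $1/\delta_i$ on this probability, Corollary 4.3 of [1] fails for large $n$, even when no edges are known in advance.

After all these pairs have been tried, at most $2(\delta-1)$ users remain unexposed. Everyone can thus be exposed with at most $(\delta-1)+4(\delta-1)^2\le4\delta^2$ failures, however large $n$ is. For large $\delta$ and $n\ge\delta^2$, both conclusions of Theorem 4.3 fail on this graph under every distribution of $M$.
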